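# Sharp Deformation Stability of Convolutional Kernel Networks with Kernel Warping

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel warping builds data-dependent invariances into a convolutional kernel network by inserting a global linear operator in each layer. The existing stability bound for such networks grows linearly in the depth $n$ and requires the warping operators to have Lipschitz integral kernels. We prove a bound that needs no smoothness assumption, and we show that its coefficients are optimal. The coefficient of $\|\nabla\tau\|_\infty$ drops from order $n$ to $\sqrt{1+\mu}$, where $\mu\le n$ is the total strength of the warping. This order is attained by every nonlinear dot-product kernel, whereas the linear kernel has a bounded coefficient. We also determine the worst-case sensitivity to translations, up to a constant factor, for all sequences of pooling scales and smoothness levels.

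## 1 Introduction

An image usually keeps its label when it is slightly deformed, so its representation should change little as well. Mallat [1] formalized this requirement. With $L_\tau x(u)=x(u-\tau(u))$, a representation $\Psi$ is *stable* if
$$\|\Psi(L_\tau x)-\Psi(x)\|\le(C_1\|\nabla\tau\|_\infty+C_2\|\tau\|_\infty)\|x\|.$$
For a convolutional kernel network (CKN, [2]) with $n$ layers and final pooling scale $\sigma_n$, Bietti and Mairal [3] obtained $C_1=O(n)$ and $C_2=O(1/\sigma_n)$.

Many useful invariances cannot be written into an architecture. Building on [4, 5], Ma, Ganapathiraman and Zhang [6] encoded them by *warping* the kernel in each layer. Their main result [6, Theorem 5] assumes a bounded domain and warping operators with $L_w$-Lipschitz integral kernels. It gives
$$C_1=O(n),\qquad C_2=O(nL_w+1/\sigma_n).\tag{1}$$

To our knowledge, (1) is still the best bound for warped networks. Warping has since been extended to semi-norm penalties [7], and the analysis of [3] to tangent kernels [8] and equivariant CKNs [9]. Bounds that are uniform in depth are available for band-limited inputs [10] and for wave-packet scattering of Sobolev inputs [11]. None of these works improves (1). The difficulty is that a warping operator couples all locations and does not commute with translations.

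This paper determines how much stability is lost through warping. In §3 we prove a bound for arbitrary warping operators $W_k$. When the invariance representers of layer $k$ have spatial gradients of size $\ell_k$, it reads
$$C_1=O\Big(\sqrt{1+\textstyle\sum_k\|I-W_k\|}\Big),\qquad C_2=O\Big(\min_{0\le j\le n}\Big\{\big(\textstyle\sum_{k=1}^j\ell_k^2\big)^{1/2}+\big(\sum_{k=0}^j\sigma_k^2\big)^{-1/2}\Big\}\Big).\tag{2}$$
Thus both coefficients grow at most like $\sqrt n$, and all pooling layers contribute to translation invariance. In §4 we prove matching lower bounds for both.

The proof of (1) adds up one commutator norm per layer. We instead charge the errors to the energy that pooling and warping dissipate. Three ideas come from other areas. Paying for errors by dissipation is familiar from the quantum union bound [12]. Our weighted energy imitates Bellman function proofs of Carleson embeddings [13]. Our smoothing estimate follows Nash's argument [14]. All proofs are given in full in the appendices.

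## 2 Preliminaries

The domain $\Omega$ is either $\mathbb R^d$ or a box with periodic boundary. Signals lie in $L^2(\Omega,\mathcal H)$ for a real separable Hilbert space $\mathcal H$. We write $|\cdot|$ for pointwise norms, and $\|\cdot\|$ for $L^2$ and operator norms. Let $T_ay=y(\cdot+a)$ and $\delta_a=T_a-I$. A deformation is a bounded $C^1$ field $\tau:\Omega\to\mathbb R^d$ with $\|\nabla\tau\|_\infty\le1/2$, the Jacobian being measured here in operator norm.

**Pooling operator.** Let $g$ be a standard Gaussian vector in $\mathbb R^d$, with density $h$, and let $G_s=\mathbb E\,T_{sg}$. Layer $k$ pools by $A_k=G_{\sigma_k}$. The scales $\sigma_0,\dots,\sigma_n>0$ are arbitrary, and we put $s_j^2=\sum_{k=0}^j\sigma_k^2$.

**Patch extraction operator.** Given a probability measure $\nu_k$ on a patch shape $S_k$, let $P_ky(u)=(v\mapsto y(u+v))\in L^2(\nu_k,\mathcal H_{k-1})$. This is an isometry. As in [3], whose estimates underlie (1), we assume $|v|\le c_S\sigma_{k-1}$ on $S_k$. Constants $C$ depend only on $d$ and $c_S$.

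**Kernel mapping operator.** $M_k$ applies a feature map $\varphi_k$ at each location. Our upper bounds only use that $\varphi_k$ is 1-Lipschitz and $\varphi_k(0)=0$. By [3, Lemma 1], this holds for the *dot-product kernels*
$$\langle\varphi(z),\varphi(z')\rangle=|z||z'|\,\kappa(\langle\hat z,\hat z'\rangle),\qquad\kappa(c)=\sum_{i\ge0}b_ic^i,\quad b_i\ge0,\quad\kappa(1)=\kappa'(1)=1,\tag{3}$$
where $\hat z=z/|z|$. Examples are the linear kernel $\kappa(c)=c$, the homogeneous Gaussian kernel $\kappa(c)=e^{c-1}$, and the arc-cosine kernel of degree one.

**Warping operator.** Let $Z_k=(z_1^k,\dots,z_m^k)$ collect fixed invariance representers in $L^2(\Omega,\mathcal H_k)$. Following [6, §5], warping acts by $W_k=(I+Z_kZ_k^*)^{-1/2}$. More generally, our upper bounds allow any self-adjoint $W_k$ with $0\preceq W_k\preceq I$. The network is
$$\Psi_0=A_0,\qquad\Psi_k=A_kW_kM_kP_k\Psi_{k-1}.$$

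### 2.1 Strength and roughness of warping

The smoothness assumption behind (1) needs some care. The operator $(I+ZZ^*)^{-1/2}$ is onto, whereas a Lipschitz integral kernel on a bounded domain produces only Lipschitz signals. Smoothness should therefore be measured on $K_k:=I-W_k$. For $p\in\{1,2\}$, define
$$\mu_j=\sum_{k=1}^j\|K_k\|\le j,\qquad\omega_k(t)=\sup_{|a|\le t}\|\delta_aK_k^{1/p}\|,\qquad\Lambda_j(t)=\Big(\sum_{k=1}^j\omega_k(t)^p\Big)^{1/p}.$$
We call $\|K_k\|$ the *strength* of $W_k$, and $\omega_k$ its *roughness*. Both are always finite.

**Lipschitz kernels ($p=1$).** If $\Omega$ is bounded and $K_k$ has an $L_w$-Lipschitz integral kernel, Schur's test gives $\omega_k(t)\le|\Omega|L_wt$.

**General representers ($p=2$).** Since $1-(1+s)^{-1/2}\le s$ for $s\ge0$, we have $K_k\preceq Z_kZ_k^*$. Hence
$$\omega_k(t)\le\sup_{|a|\le t}\|\delta_aZ_k\|.$$
This tends to zero with $t$ for any finite set of representers. It is at most $t\|\nabla Z_k\|$ for representers in $H^1$. It is $O(\sqrt t)$ for bounded representers of bounded variation, which may have edges.

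## 3 Stability of Warped Convolutional Kernel Networks

Fix $t>0$ and $0<\epsilon\le1/2$. A *state* is a triple $(x,y,\tau)$ with $\|x\|\le1$, $\|\tau\|_\infty\le t$ and $\|\nabla\tau\|_\infty\le\epsilon$. Here $x$ and $y$ stand for the current features of the original and the deformed input. For a parameter $0<\theta\le1/4$, the energy of a state is
$$\mathcal E(x,y,\tau)=\int_\Omega(1+\theta|Q|^2)\,|y-L_\tau x|^2,\qquad Q=\frac{\nabla\tau}{\sqrt d\,\epsilon}.$$
The norm on $Q$ is the Frobenius norm, so $|Q|\le1$. We measure the dissipation of pooling by
$$[x]_s^2:=\|x\|^2-\|G_sx\|^2.$$

Our first lemma shows that pooling and patch extraction cost only a multiple of this dissipation, provided the deformation is pooled along with the signal.

**Lemma 1.** *There is $\theta_0=\theta_0(d,c_S)\in(0,1/4]$ with the following property. Let $A=G_\sigma$. Let $P$ extract patches with a measure that is supported in $\{|v|\le c_S\sigma\}$ and has mean $\bar v$. Then, for $\theta\le\theta_0$ and every state,*
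$$\mathcal E(PAx,PAy,T_{\bar v}A\tau)\le\mathcal E(x,y,\tau)+C\theta^{-1}\epsilon^2[x]_\sigma^2.$$

The next lemma replaces the commutator bound [6, Theorem 4]. Its main feature is that the error due to $\nabla\tau$ enters under the square root.

**Lemma 2.** *Let $W=I-K$ have strength $\lambda$ and roughness $\omega=\omega(t)$. Then, for every state,*
$$\mathcal E(Wx,Wy,\tau)^{1/2}\le\big((1+4\theta^2\lambda)\,\mathcal E(x,y,\tau)+C\epsilon^2\lambda+B\big)^{1/2}+B',$$
*where $(B,B')=(0,\,C\omega)$ if $p=1$, and $(B,B')=(C\omega^2,\,C\omega\|K^{1/2}x\|)$ if $p=2$.*

The third lemma shows that smoothing accumulates across nonlinear and warped layers.

**Lemma 3.** *If $\|x\|\le1$, then $[\Psi_j(x)]_t\le t/s_j+C\Lambda_j(t)$.*

These lemmas yield our main result. All four proofs are in Appendix A.

**Theorem 1.** *For every network of §2, every $x\in L^2(\Omega,\mathcal H_0)$, every deformation $\tau$, and $p\in\{1,2\}$,*
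$$\|\Psi_n(L_\tau x)-\Psi_n(x)\|\le C\min_{0\le j\le n}\Big\{\sqrt{1+\mu_j}\,\|\nabla\tau\|_\infty+\Lambda_j(\|\tau\|_\infty)+\frac{\|\tau\|_\infty}{s_j}\Big\}\|x\|.\tag{4}$$
*If all the maps $\varphi_k$ are linear, the factor $\sqrt{1+\mu_j}$ can be omitted.*

In particular, if $\omega_k(t)\le\ell_kt$ for all $t$, the network is stable with
$$C_1=C\sqrt{1+\mu_n},\qquad C_2=C\,\Gamma_p,\qquad\Gamma_p:=\min_{0\le j\le n}\Big\{\Big(\sum_{k=1}^j\ell_k^p\Big)^{1/p}+\frac1{s_j}\Big\}.$$

We make three remarks. Firstly, under the Lipschitz kernel assumption of §2.1, the case $p=1$ improves (1) to $C_1=O(\sqrt n)$ and $C_2=O(\min_j\{jL_w+1/s_j\})$.

Secondly, if $\|\nabla Z_k\|\le\ell_k$, the case $p=2$ gives (2). For instance, let $\ell_k=\ell>0$, $\sigma_k=\sigma$ and $n\ge1/(\ell\sigma)$. Taking $j=\lfloor1/(\ell\sigma)\rfloor$ gives $\Gamma_2\le2\sqrt{\ell/\sigma}$, regardless of the depth.

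Thirdly, (4) covers representers with edges, for which it gives a Hölder modulus in $\|\tau\|_\infty$. Its constant does not depend on the size of $\Omega$.

## 4 Optimality of the Stability Bound

In this section $\Omega=\mathbb R^d$, and $c>0$ is an absolute constant. All networks constructed here use at most one representer $z_k$ per layer. We begin with translations.

**Theorem 2.** *Fix $p\in\{1,2\}$, the depth, the pooling scales, the patches, numbers $\ell_1,\dots,\ell_n\ge0$, and $t>0$. There are a network with linear kernels and $\|\nabla K_k^{1/p}\|\le\ell_k$, a signal $x\ne0$, and a constant field $\tau$ with $|\tau|=t$, such that*
$$\|\Psi_n(L_\tau x)-\Psi_n(x)\|\ge c\min\{1,\Gamma_pt\}\,\|x\|.$$
*For $p=2$, the network also satisfies $\|\nabla z_k\|\le\ell_k$.*

The proof is in Appendix B. These networks have $\omega_k(t)\le\ell_kt$, and the left side never exceeds $2\|x\|$. So Theorems 1 and 2 determine the worst-case effect of a translation, up to a constant factor, for every sequence of scales and roughness bounds.

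The factor $\sqrt{1+\mu_j}$ is more delicate. By Theorem 1, it is absent without warping, and also absent without nonlinearity. It is necessary when the two are combined, even if the representers are arbitrarily smooth.

**Theorem 3.** *Let $\mu\ge8$ and $\sigma_n=1$. Let $S_k=\sigma_{k-1}S$ carry the uniform measure, for a fixed compact set $S$ of positive volume. Consider either of the following classes.*

*(a) Given $\lambda_1,\dots,\lambda_n\in[0,1]$ with sum $\mu$: the networks of depth $n$ with $\|K_k\|\le\lambda_k$ and with dot-product kernels, which may vary between layers.*

*(b) Given a nonlinear $\kappa$ as in (3): the networks of a suitable depth $n=n(\kappa,\mu)$ that have $\mu_n\le\mu$ and use $\kappa$ in every layer.*

*For every $\eta>0$, the class contains a network with all $\|\nabla z_k\|\le\eta$ for which*
$$\|\Psi_n(L_\tau x)-\Psi_n(x)\|\ge c\sqrt\mu\,\|\nabla\tau\|_\infty\|x\|$$
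*holds for some nonzero $x\in L^2(\mathbb R^d,\mathbb R^2)$ and some deformation with $0<\|\tau\|_\infty\le\eta\|\nabla\tau\|_\infty$.*

The proof is in Appendix C. Consider any stability bound that, like (1), is uniform in the inner scales $\sigma_0,\dots,\sigma_{n-1}$. Letting $\eta\to0$ shows that it must have $C_1\ge c\sqrt\mu$, however large $C_2$ is. Taking $\lambda_1=\dots=\lambda_{n-1}=1$ and $\lambda_n=0$ shows that the optimal dependence of $C_1$ on the depth is $\Theta(\sqrt n)$. By (b), the linear kernel is the only dot-product kernel for which $C_1$ stays bounded under warping.

**Conclusion.** We have found the optimal order of both coefficients in the stability bound for warped CKNs, and removed its smoothness assumption. We did not optimize the dependence on $d$ and $c_S$. For one fixed nonlinear kernel, our lower bound is sharp in $\mu$, but the depth it uses may be much larger than $\mu$. As in [6, Theorem 5], the same warping operators act on both inputs, and representers recomputed from each input remain to be analyzed.

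## A Proofs for Section 3

We first record some standard facts. Let $\mathcal F$ be the unitary Fourier transform, with integrals over $\xi$ read as sums in the periodic case. Then
$$[y]_s^2=\int(1-e^{-s^2|\xi|^2})|\mathcal Fy|^2\,d\xi=\tfrac12\mathbb E\|\delta_{\sqrt2sg}y\|^2.\tag{5}$$
So $[\cdot]_s$ is a seminorm, and neither $P_k$ nor $M_k$ increases it. Comparing Fourier multipliers, and splitting long shifts into short ones, gives
$$\|y-G_sy\|\le[y]_s,\qquad s\|\nabla G_sy\|\le[y]_s,\qquad[y]_s\le C\sup_{|a|\le s}\|\delta_ay\|.\tag{6}$$

In any state, $\phi=\mathrm{id}-\tau$ is a diffeomorphism. Its Jacobian $J=\det\nabla\phi$ satisfies $2^{-d}\le J\le2^d$ and $|J-1|\le C\epsilon$. Hence $L=L_\tau$ and $L^{-1}$ have norm at most $2^{d/2}$. A change of variables gives $(L^{-1})^*=JL$, so
$$L-I=(1-J)L+(L^{-1}-I)^*.\tag{7}$$
For $f\in H^1$ we have $\|Lf-f\|\le t\int_0^1\|L_{s\tau}\nabla f\|\,ds\le Ct\|\nabla f\|$. Split $y=G_ty+(y-G_ty)$, and use (6) and $L^{-1}-I=-L^{-1}(L-I)$. This gives
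$$\|(L-I)y\|+\|(L^{-1}-I)y\|\le C[y]_t.\tag{8}$$

### A.1 Proof of Lemma 1

By rescaling space, assume $\sigma=1$. We have $T_{\bar v}L_\tau=L_{T_{\bar v}\tau}T_{\bar v}$. So, after translating $x,y,\tau$ by $\bar v$ and recentering the patch, we may assume $\mathbb E_vv=0$ and $|v|\le2c_S$. Put
$$\tau^+=A\tau,\qquad\rho=\tau-\tau^+,\qquad\beta^2=A|Q|^2-|AQ|^2,\qquad a=[x]_1.$$
For a signal $q\in H^1$, let $\Xi(q)=\|\beta q\|+\|\nabla q\|$.

**Step 1: oscillation of the deformation.** We claim that, for all $z\in\mathbb R^d$,
$$\big\||\delta_zQ|\,q\big\|+\big\||T_z\nabla AQ|\,q\big\|+\epsilon^{-1}\big\||T_z\rho|\,q\big\|\le C(1+|z|)\,\Xi(q).\tag{9}$$
Let $N(z,z')=\||T_zQ-T_{z'}Q|\,q\|$ and $N(z)=N(z,0)$. Moving a translation onto $q$ shows that
$$N(z+r,z'+r)\le N(z,z')+2|r|\|\nabla q\|.$$
By the triangle inequality,
$$N(z+r)\le N(z)+N(r)+2|r|\|\nabla q\|.\tag{10}$$

For independent standard Gaussians $g,g'$, we have $\mathbb EN(g,g')^2=2\|\beta q\|^2$. Thus $\mathbb EN(g-g')\le C\Xi(q)$, and so $\int_{|z|\le2}N(z)\,dz\le C\Xi(q)$. For $|z|\le1$, average the inequality $N(z)\le N(z-r)+N(r)+2\|\nabla q\|$ over $|r|\le1$. This gives $N(z)\le C\Xi(q)$. Iterating (10) then bounds the first term of (9) for all $z$.

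The other two terms follow from the first by Minkowski's inequality, because
$$\nabla AQ=\mathbb E[\delta_gQ\otimes g],\qquad\rho=-\sqrt d\,\epsilon\;\mathbb E\int_0^1(\delta_{sg}Q)\,g\,ds.$$

**Step 2: the error of one layer.** Define $R_v=AL_\tau x-L_{T_{-v}\tau^+}Ax$. We claim that, for $|v|\le2c_S$ and $q\in H^1$,
$$\|R_v\|\le C\epsilon a,\qquad|\langle q,\mathbb E_vR_v\rangle|\le C\epsilon a\,\Xi(q).\tag{11}$$

We first treat $R_0$. Let $\tilde x=L_\tau x$. Splitting $x=Ax+(x-Ax)$ and using (6) gives $\|\delta_z\tilde x\|\le C(1+|z|)a$. Define
$$k(u,z)=h(z)-J(u+z)\,h\big(\phi(u+z)-\phi(u)-\rho(u)\big).$$
The substitution $u'=\phi(u+z)$ shows that $R_0(u)=\int_{\mathbb R^d}k(u,z)\tilde x(u+z)\,dz$ and that $\int_{\mathbb R^d}k(u,z)\,dz=0$. Hence
$$R_0(u)=\int_{\mathbb R^d}k(u,z)\,\delta_z\tilde x(u)\,dz.$$
We have $|\phi(u+z)-\phi(u)-z|\le\epsilon|z|\le|z|/2$ and $|\rho|\le\sqrt d\,\epsilon$. The mean value theorem therefore gives $|k(u,z)|\le C\epsilon e^{-|z|^2/16}$. It follows that $\|R_0\|\le C\epsilon a$.

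Next let
$$k^*(u,z):=k(u+z,-z)=h(z)-J(u)\,h\big(\phi(u+z)-\phi(u)+\rho(u+z)\big).$$
Since $|\delta_zJ|\le C\epsilon|\delta_zQ|$, the mean value theorem also gives
$$|k-k^*|\le Ce^{-|z|^2/16}\big(\epsilon|\delta_zQ|+|\rho|+|T_z\rho|\big).$$
Symmetrizing under $(u,z)\mapsto(u+z,-z)$ yields
$$2\langle q,R_0\rangle=\iint\big\langle(k-k^*)q-k^*\delta_zq,\ \delta_z\tilde x\big\rangle\,du\,dz.$$
By Cauchy–Schwarz in $u$ and (9), we get $|\langle q,R_0\rangle|\le C\epsilon a\,\Xi(q)$.

It remains to treat $R_v-R_0$. Let $X=Ax$, $D_v=\delta_{-v}\tau^+$, and $\phi_s=\mathrm{id}-\tau^+-sD_v$ for $0\le s\le1$. Then
$$\|\nabla X\|\le a,\qquad|D_v|\le C\epsilon,\qquad\|\nabla\phi_s-I\|_\infty\le\epsilon.$$
So $R_v-R_0=X\circ\phi_0-X\circ\phi_1$ has norm at most $C\epsilon a$. Taylor's formula gives
$$R_v-R_0=(\nabla X\circ\phi_0)D_v-\int_0^1(1-s)(\nabla^2X\circ\phi_s)[D_v,D_v]\,ds.\tag{12}$$
As $\mathbb E_vv=0$,
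$$\mathbb E_vD_v=\mathbb E_v\int_0^1(1-s)(T_{-sv}\nabla^2\tau^+)[v,v]\,ds,\qquad\nabla^2\tau^+=\sqrt d\,\epsilon\,\nabla AQ.$$
By (9), the first term of (12) contributes at most $C\epsilon a\,\Xi(q)$ to $|\langle q,\mathbb E_vR_v\rangle|$.

For the second term, the chain rule gives
$$(\nabla^2X\circ\phi_s)[D_v,D_v]=\sum_{i,l}F_{il}\,\partial_i\big((\partial_lX)\circ\phi_s\big),\qquad F_{il}=\big((\nabla\phi_s)^{-1}D_v\big)_i(D_v)_l.$$
Here $|F|\le C\epsilon$, and
$$|\nabla F|\le C\Big(|\nabla^2\tau^+|+|T_{-v}\nabla^2\tau^+|+\int_0^1|T_{-rv}\nabla^2\tau^+|\,dr\Big).$$
So (9) gives $\|\nabla(F_{il}q)\|\le C\epsilon\,\Xi(q)$. Integration by parts bounds the pairing of this term with $q$ by $C\epsilon a\,\Xi(q)$. This proves (11).

**Step 3: the energy.** Put
$$e=y-L_\tau x,\quad f=Ae,\quad b=[e]_1,\quad\gamma=\|\beta f\|,\quad w=|Q|^2,\quad w^+=|AQ|^2.$$
By (6), $\|\nabla f\|\le b$ and $\Xi(f)\le b+\gamma$. The new error $e^+=PAy-L_{\tau^+}PAx$ satisfies $e^+(u-v)(v)=f(u)+R_v(u)$. So the new energy is
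$$\mathcal E^+=\mathbb E_v\int(1+\theta T_{-v}w^+)\,|f+R_v|^2.$$
Since $|\nabla w^+|\le2|\nabla AQ|$, (9) gives
$$\Xi(w^+f)+\|(\delta_{-v}w^+)f\|\le C(b+\gamma).$$
Expand the square, and write $T_{-v}w^+=w^+ +\delta_{-v}w^+$ in the cross term. Applying (11) with $q=f$ and with $q=w^+f$, we obtain
$$\mathcal E^+\le\|e\|^2-b^2+\theta\,\mathbb E_v\int(T_{-v}w^+)|f|^2+C\epsilon a(b+\gamma)+C\epsilon^2a^2.\tag{13}$$

We now bound the weighted term. Taylor's formula, $\mathbb E_vv=0$, integration by parts and (9) give
$$\mathbb E_v\int(\delta_{-v}w^+)|f|^2=-2\,\mathbb E_v\int_0^1(1-s)\int(T_{-sv}\partial_vw^+)\langle f,\partial_vf\rangle\,du\,ds\le Cb(b+\gamma).$$
Since $w^+=Aw-\beta^2$ and $|f|^2\le A|e|^2$,
$$\int w^+|f|^2\le\int(A^2w)|e|^2-\gamma^2=\int w|e|^2-\gamma^2-\tfrac12\mathbb E\int\delta_zw\;\delta_z|e|^2,\qquad z=\sqrt2g.$$
For the last integral, use $|\delta_zw|\le\min\{1,2|\delta_zQ|\}$ and
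$$\big|\delta_z|e|^2\big|\le|\delta_ze|\,\big(2|f|+2|e-f|+|\delta_ze|\big).$$
By (6), $\|e-f\|\le b$ and $\|\delta_ze\|\le(2+|z|)b$. With (9), that integral has expected absolute value at most $Cb(b+\gamma)$.

Substituting into (13), and writing $\mathcal E$ for the old energy,
$$\mathcal E^+\le\mathcal E-b^2-\theta\gamma^2+C\theta b(b+\gamma)+C\epsilon a(b+\gamma)+C\epsilon^2a^2.$$
If $\theta_0$ is small, then $C\theta b(b+\gamma)\le(b^2+\theta\gamma^2)/2$. Moreover, $C\epsilon a(b+\gamma)\le(b^2+\theta\gamma^2)/2+C^2\theta^{-1}\epsilon^2a^2$. The lemma follows. ∎

### A.2 Proof of Lemma 2

Let $L=L_\tau$ and $e=y-Lx$. By (7), the new error is
$$Wy-LWx=We+K(J-1)Lx+(L-I)Kx-K(L^{-1}-I)^*x.$$
By (6) and (8), $\|(L^{\pm1}-I)K^{1/p}\|\le C\omega$. We write the new error as $We+K^{1/2}r+r'$, as follows.

- For $p=1$, take $r=K^{1/2}(J-1)Lx$ and $r'=(L-I)Kx-((L^{-1}-I)K)^*x$. Then $\|r\|\le C\epsilon\sqrt\lambda$ and $\|r'\|\le C\omega$.
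- For $p=2$, take $r=K^{1/2}(J-1)Lx-((L^{-1}-I)K^{1/2})^*x$ and $r'=(L-I)Kx$. Then $\|r\|\le C(\epsilon\sqrt\lambda+\omega)$ and $\|r'\|\le C\omega\|K^{1/2}x\|$.

Put $b=\|K^{1/2}e\|$ and $q=r-K^{1/2}e$. Then $e':=We+K^{1/2}r$ equals $e+K^{1/2}q$. As $K\preceq I$,
$$\|e'\|^2\le\|e\|^2+2\langle K^{1/2}e,q\rangle+\|q\|^2=\|e\|^2+\|r\|^2-b^2.$$
As $|Q|\le1$ and $\theta\le1/4$,
$$\theta\int|Q|^2\big(|e'|^2-|e|^2\big)\le2\theta\sqrt\lambda\,\|e\|\|q\|+\theta\|q\|^2\le4\theta^2\lambda\|e\|^2+\tfrac12\|q\|^2.$$
Since $\frac12\|q\|^2\le b^2+\|r\|^2$, adding the two bounds gives
$$\int(1+\theta|Q|^2)|e'|^2\le(1+4\theta^2\lambda)\,\mathcal E(x,y,\tau)+2\|r\|^2.$$
The triangle inequality in the weighted norm accounts for $r'$. ∎

### A.3 Proof of Lemma 3

Let $y_k=M_kP_k\Psi_{k-1}(x)$ be the input of $W_k$. No operation in the network increases norms, and $I-W_k^2\succeq K_k$. Telescoping therefore gives
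$$[x]_{\sigma_0}^2+\sum_{k\ge1}\big(\|K_k^{1/2}y_k\|^2+[W_ky_k]_{\sigma_k}^2\big)\le1.\tag{14}$$

The operator $W_k$ increases $[\cdot]_t$ by at most $[K_ky_k]_t$. By (6), this is at most $C\omega_k(t)$ for $p=1$, and at most $C\omega_k(t)\|K_k^{1/2}y_k\|$ for $p=2$. In both cases the increments up to layer $j$ total at most $C\Lambda_j(t)$. For $p=2$ this uses (14) and Cauchy–Schwarz.

Now consider pooling at scale $\sigma$. Let $\alpha=\sigma^2/t^2$ and $m(\xi)=1-e^{-t^2|\xi|^2}$, so that $e^{-\sigma^2|\xi|^2}\le1/(1+\alpha m)$. The function $m\mapsto m/(1+\alpha m)$ is concave and vanishes at zero. So, for $\|y\|\le1$, Jensen's inequality in (5) gives
$$[G_\sigma y]_t\le F_\alpha([y]_t),\qquad F_\alpha(r):=\frac r{\sqrt{1+\alpha r^2}}.$$
The maps $F_\alpha$ are increasing and 1-Lipschitz. They satisfy $F_\alpha\circ F_{\alpha'}=F_{\alpha+\alpha'}$ and $F_\alpha\le\alpha^{-1/2}$. By induction over the layers, $[\Psi_j(x)]_t$ is at most $F_{s_j^2/t^2}(1)\le t/s_j$ plus the total of the increments. ∎

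### A.4 Proof of Theorem 1

Assume $x\ne0$ and $t:=\|\tau\|_\infty>0$. Take any $\epsilon\in(0,1/2]$ with $\epsilon\ge\|\nabla\tau\|_\infty$. Replacing $\varphi_k(z)$ by $\varphi_k(\|x\|z)/\|x\|$, we may assume $\|x\|=1$. All layers are nonexpansive, so it suffices to bound $\|\Psi_j(L_\tau x)-\Psi_j(x)\|$ for each $j$.

Set $\theta=\theta_0/\sqrt{1+\mu_j}$. Start from the state $(x,L_\tau x,\tau)$, whose energy is zero, and follow it through the network.

- For each $P_kA_{k-1}$, apply Lemma 1. The new deformation is an average of translates of the old one, so it still obeys the bounds $t$ and $\epsilon$.
- Each $M_k$ commutes with deformations and is pointwise 1-Lipschitz, so it does not increase the energy.
- For each $W_k$, apply Lemma 2.
- For the last pooling $A_j$, apply Lemma 1 with the patch $\{0\}$.

We arrive at a state $(\Psi_j(x),\Psi_j(L_\tau x),\tau')$.

If nonnegative numbers satisfy $N_0=0$ and $N_{i+1}\le((1+\alpha_i)N_i^2+B_i)^{1/2}+B_i'$, then induction gives
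$$N_i\le e^{\sum_l\alpha_l/2}\Big(\big(\textstyle\sum_lB_l\big)^{1/2}+\sum_lB_l'\Big).$$
In our case $\sum_l\alpha_l=4\theta^2\mu_j\le1$. Together with (14), this yields
$$\|\Psi_j(L_\tau x)-L_{\tau'}\Psi_j(x)\|\le C\big(\epsilon\sqrt{\theta^{-1}+\mu_j}+\Lambda_j(t)\big)\le C\big(\epsilon\sqrt{1+\mu_j}+\Lambda_j(t)\big).$$
By (8) and Lemma 3,
$$\|L_{\tau'}\Psi_j(x)-\Psi_j(x)\|\le C\big(t/s_j+\Lambda_j(t)\big).$$
Adding the two bounds and taking the infimum over $\epsilon$ proves (4).

Now suppose all $\varphi_k$ are linear. Then $\Psi_j^*$ is a product of the $A_k$, the $W_k$, and contractions that commute with translations. The proof of Lemma 3 applies to this product, so $[\Psi_j^*y]_t\le t/s_j+C\Lambda_j(t)$ whenever $\|y\|\le1$. By (7) and (8),
$$\|\Psi_j(L_\tau-I)\|\le C\epsilon+\|(L_\tau^{-1}-I)\Psi_j^*\|\le C\big(\epsilon+t/s_j+\Lambda_j(t)\big).\qquad∎$$

## B Proof of Theorem 2

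Let $\zeta$ be a unit vector and $0\le\lambda<1$. Then $I-\lambda\zeta\zeta^*$ is the warping operator of the single representer
$$z=\big((1-\lambda)^{-2}-1\big)^{1/2}\zeta.\tag{15}$$
With linear kernels, $V_k=M_kP_k\cdots M_1P_1$ is a linear isometry that commutes with translations. If we use the representer $V_kz_k$ in layer $k$, the network becomes $V_n$ composed with a network without patches whose representers are the $z_k$. So it suffices to study $A_nW_n\cdots A_1W_1A_0$ on scalar signals.

Write $\Gamma=\Gamma_p$ and $B_j=(\sum_{k=1}^j\ell_k^p)^{1/p}$, with $B_0=0$ and $B_{n+1}=\infty$. Let $j$ be the least index with $B_j\ge\Gamma/2$. Then $B_{j-1}<\Gamma/2$, so $1/s_{j-1}\ge\Gamma/2$. The frequency $N=\min\{\Gamma/2,1/t\}$ thus satisfies $N\le B_j$ and $Ns_{j-1}\le1$.

Take a real $\chi$ with $\|\chi\|=1$ whose Fourier transform is supported in a small ball around zero. Below, $o(1)$ refers to the radius of this ball tending to zero. For a small radius, $f_0=\chi$ and $f_1=\sqrt2\chi\cos(Nu_1)$ are orthonormal, and
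$$A_kf_0=f_0+o(1),\qquad A_kf_1=e^{-\sigma_k^2N^2/2}f_1+o(1).$$
Let $x=\sqrt2\chi\sin(N(u_1-t/2))$ and $\tau=(-t,0,\dots,0)$. Then $\|x\|=1$ and $L_\tau x-x=2\sin(Nt/2)f_1+o(1)$. It remains to choose the warping so that $\|\Psi_nf_1\|\ge c$.

If $j=n+1$, use no warping. Then $\|\Psi_nf_1\|\ge e^{-1/2}-o(1)$.

Otherwise let $\zeta=(f_1-f_0)/\sqrt2$, which satisfies $\|\nabla\zeta\|\le N$ for a small radius. Set $K_k=\lambda_k\zeta\zeta^*$, where $\lambda_k=\frac14(\ell_k/B_j)^p$ for $k\le j$ and $\lambda_k=0$ for $k>j$. Then $\|\nabla K_k^{1/p}\|\le\lambda_k^{1/p}N\le\ell_k$. For $p=2$, (15) and $\lambda_k\le1/4$ also give $\|\nabla z_k\|\le2\sqrt{\lambda_k}N\le\ell_k$.

On the span of $(f_0,f_1)$, the operator $W_k$ has the nonnegative matrix
$$\begin{pmatrix}1-\lambda_k/2&\lambda_k/2\\\lambda_k/2&1-\lambda_k/2\end{pmatrix}.$$
For $k<j$, bound the limiting matrix of $A_k$ below, entrywise, by $e^{-\sigma_k^2N^2/2}I$. Later pooling preserves the $f_0$ coordinate in the limit. As $\sum_k\lambda_k=1/4$,
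$$\langle f_0,\Psi_nf_1\rangle\ge\tfrac12e^{-N^2s_{j-1}^2/2}\Big(1-\prod_k(1-\lambda_k)\Big)-o(1)\ge\tfrac12e^{-1/2}(1-e^{-1/4})-o(1).\qquad∎$$

## C Proof of Theorem 3

The input consists of three wide bumps. The first carries fine stripes of two colors, and the deformation changes their proportions. Warping turns this change into an error in the features, and the nonlinear kernel allows it to do so again and again. We first analyze a model with four feature vectors, and then realize it by a network. All constants in this appendix are absolute.

### C.1 A four-point model

For quadruples of vectors in a Hilbert space, let
$$\langle y,y'\rangle_\epsilon=\tfrac{1+\epsilon}2\langle y_1,y_1'\rangle+\tfrac{1-\epsilon}2\langle y_2,y_2'\rangle+\langle y_3,y_3'\rangle+\langle y_4,y_4'\rangle.$$
Fix a nonlinear $\kappa$ as in (3). A *program* is a finite sequence of steps of two kinds.

- A *kernel step* applies the feature map of $\kappa$ to each $y_i$. We regard the result as lying in an infinite-dimensional space.
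- A *warp* is a map $y\mapsto y-\frac12\langle\zeta,y\rangle_\epsilon\,\zeta$. Here $\zeta$ is independent of $\epsilon$, with $\zeta_1=\zeta_2$ and $\langle\zeta,\zeta\rangle_0=1$.

Fix an input $y^0\in(\mathbb R^2)^4$ with lengths $(4,2,4,4)$ and $y_1^0\perp y_2^0$. Let $y(\epsilon)$ denote the output.

**Lemma 4.** *For every $m\ge1$, there is a program with $2m+2$ warps, each directly preceded by a kernel step, such that $y(\epsilon)$ is differentiable at $0$ and $|y_3'(0)|\ge c\sqrt m$.*

*Proof.* At each stage, let $x=y(0)$, $e=y'(0)$, $r_i=|x_i|$ and $a_i=\langle x_i,e_i\rangle$. All $r_i$ will stay positive. By the *configuration* we mean the Gram matrices of the three groups $(x_1,x_2,e_1,e_2)$, $(x_3,e_3)$ and $(x_4,e_4)$. Inner products between different groups play no role. A warp acts by
$$x^+=x-\tfrac12\langle\zeta,x\rangle_0\,\zeta,\qquad e^+=e-\tfrac12\Big(\langle\zeta,e\rangle_0+\tfrac12\langle\zeta_1,x_1-x_2\rangle\Big)\zeta.\tag{16}$$

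For a kernel step, use the realization $\varphi(z)=|z|\bigoplus_i\sqrt{b_i}\,\hat z^{\otimes i}$. On the unit sphere, the map $\hat z\mapsto\hat z^{\otimes i}$ is $\sqrt i$-Lipschitz, and it multiplies the length of tangent vectors by $\sqrt i$. As $\sum_iib_i=1$, dominated convergence shows that $\varphi$ can be differentiated along differentiable curves through any $z\ne0$. The derivative $D\varphi(z)$ is a linear isometry that depends only on $\hat z$ and sends $z$ to $\varphi(z)$. Moreover, $D\varphi(z)e$ is continuous in $(z,e)$.

Consequently, a kernel step acts continuously on configurations, and it preserves all $r_i$, $|e_i|$ and $a_i$. If $\hat x_1=\hat x_2$, it preserves the whole configuration.

We use three moves.

**Collapse.** Suppose $x_1,x_2$ are linearly independent, and apply $q$ kernel steps. Their composition has the form (3) with the iterate $\kappa_q=\kappa^{\circ q}$.

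The function $\kappa$ is strictly convex on $[0,1]$, so $\kappa(s)>s$ on $[0,1)$ and $\kappa_q(0)\to1$. This is the extinction of a critical branching process; see [15] for its use with compositional kernels. The other Taylor coefficients of $\kappa_q$ are nonnegative and sum to $1-\kappa_q(0)$. Hence $\kappa_q\to1$ and $\kappa_q',\kappa_q''\to0$, locally uniformly on $(-1,1)$.

Let $s=\langle\hat x_1,\hat x_2\rangle$, and let $e_i^\perp$ be the component of $e_i$ orthogonal to $x_i$. After the $q$ steps, $s$ becomes $\kappa_q(s)$. Differentiating (3) shows that $\langle e_1^\perp,e_2^\perp\rangle$ becomes
$$\kappa_q'(s)\langle e_1^\perp,e_2^\perp\rangle+\kappa_q''(s)\langle e_1^\perp,\hat x_2\rangle\langle\hat x_1,e_2^\perp\rangle.$$
So, as $q\to\infty$, the configuration converges locally uniformly to one with
$$\hat x_1=\hat x_2,\qquad e_1^\perp\perp e_2^\perp,\qquad r_i,\ |e_i|,\ a_i\ \text{ unchanged}.$$
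For now we treat this limit as an exact move. We remove the idealization at the end.

**Inject.** Suppose $e_1,e_2\perp x_1,x_2$, and $e_3\perp x_3$, $e_4=0$. Suppose also that
$$\text{each }r_i^2\text{ is within }1\text{ of its initial value.}\tag{17}$$
Then $r_1>r_2$, $1\le|x_1-x_2|\le8$ and $r_1+r_2\le2r_3$.

Let $v=(x_1-x_2)/|x_1-x_2|$, and let $f$ be a unit vector orthogonal to all current vectors. Given $0<\gamma\le1/2$, put $\gamma'=\gamma\langle v,x_1+x_2\rangle/(2r_3)$, so that $|\gamma'|\le\gamma$. Warp with
$$\zeta_1=\zeta_2=\gamma v+\sqrt{\tfrac12-\gamma^2}\,f,\qquad\zeta_3=-\gamma'\hat x_3+\sqrt{\tfrac12-\gamma'^2}\,f,\qquad\zeta_4=0.$$
Here $\langle\zeta,x\rangle_0=0$ and $\zeta_i\perp e_i$. By (16), $x^+=x$ and $e^+=e-\alpha\zeta$, where $\alpha=\gamma|x_1-x_2|/4$. Therefore, for $i\le3$,
$$|e_i^+|^2-|e_i|^2=\alpha^2/2\in[\gamma^2/32,\,2\gamma^2],\qquad|a_i^+|\le C\gamma^2.\tag{18}$$
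Also $e_4^+=0$, $\langle x,e^+\rangle_0=0$, and $a_1^+=-\alpha\gamma\langle x_1,v\rangle\ne0$.

**Realign.** Suppose (17) holds, $\hat x_1=\hat x_2$, $e_4=0$, $\langle x,e\rangle_0=0$ and $a_1\ne0$. Suppose we have vectors $d_i\perp x_i$, for $i\le3$, such that
$$\langle d_i,e_i\rangle=1,\qquad\langle d_1,e_2\rangle=\langle d_2,e_1\rangle=0.$$
Replace each $d_i$ by its projection onto the span of its group. This keeps these properties and does not increase $|d_i|$. Put
$$w_1=w_2=a_1d_1+a_2d_2,\qquad w_3=a_3d_3,\qquad\Delta^2=|w_1|^2+|w_3|^2.$$
Assume $\Delta\le1/2$. The equation $sr_4=2(\Delta^2+s^2)$ then has a root $s\in[0,4\Delta^2/r_4]$. Set $w_4=s\hat x_4$. By construction,
$$\langle w,x\rangle_0=2\langle w,w\rangle_0,\qquad\langle w_i,e_i\rangle=a_i,\qquad\langle w,e\rangle_0=0,\qquad\langle w_1,x_1-x_2\rangle=0.$$

Warp with $\zeta=w/\langle w,w\rangle_0^{1/2}$. By (16), $x^+=x-w$ and $e^+=e$. So $x_i^+\perp e_i^+$ for all $i$, and each $r_i^2$ changes by at most $8\Delta^2$. Since $w_1\ne0$, $w_1\perp\hat x_1$ and $r_1\ne r_2$, the vectors $x_1^+,x_2^+$ are linearly independent. Thus Collapse can follow.

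**The schedule.** Call a configuration *$E$-ready* if
$$\hat x_1=\hat x_2,\qquad e_i\perp x_i\ \text{ for all }i,\qquad e_1\perp e_2,\qquad|e_1|=|e_2|=|e_3|=E,\qquad e_4=0.$$
Let $c_0>0$ be a small absolute constant.

Initially $e=0$. Apply one kernel step, after which $x_1,x_2$ are still independent because $0\le\kappa(0)<1$. Inject with $\gamma=c_0$, and Collapse. By (18), $|e_i^\perp|\ge c_0/8$ for $i\le3$ if $c_0$ is small. Realign with $d_i=e_i^\perp/|e_i^\perp|^2$, for which $\Delta\le Cc_0$, and Collapse again. The result is $E_0$-ready with $c_0/6\le E_0\le2c_0$.

Next run $m$ rounds, $l=0,\dots,m-1$. Round $l$ starts from an $E_l$-ready configuration with vectors $e_i$.

1. Inject with $\gamma^2=c_0E_l/\sqrt m$.
2. Apply one kernel step. It preserves the configuration, so we keep the same names for the vectors.
3. Realign with $d_i=e_i/E_l^2$, using the vectors $e_i$ from the start of the round. These are admissible because they are orthogonal to the injected directions. By (18), $\Delta\le C\gamma^2/E_l=Cc_0/\sqrt m$.
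4. Collapse.

The result is $E_{l+1}$-ready, where
$$\frac{c_0E_l}{32\sqrt m}\le E_{l+1}^2-E_l^2\le\frac{2c_0E_l}{\sqrt m}.$$
The upper bound gives $E_{l+1}\le E_l+c_0/\sqrt m$. Hence $E_l\le3c_0\sqrt m$ and $\gamma^2\le3c_0^2$. The total change of each $r_i^2$ is at most $8\sum\Delta^2\le Cc_0^2$. So, for small $c_0$, induction shows that (17), $\gamma\le1/2$ and $\Delta\le1/2$ hold throughout.

We also have $E_{l+1}\le E_l+c_0\le7E_l$. The lower bound then gives $E_{l+1}-E_l\ge c_0/(256\sqrt m)$. Thus $E_m\ge c_0\sqrt m/256$.

**Removing the idealization.** In each warp above, $\zeta_i$ is a linear combination of the vectors in its group and of a unit vector orthogonal to them. Freeze these coefficients. Applying them to a nearby configuration and normalizing $\zeta$ defines a warp, whose output depends continuously on that configuration.

Now replace every Collapse by $q$ kernel steps. There are finitely many moves, and each is continuous or converges locally uniformly to a continuous map. So the final configuration tends to the ideal one as $q\to\infty$. A sufficiently large $q$ gives the required program. ∎

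### C.2 Realization by a network

**Layers.** For class (b), take $m=\lfloor\mu\rfloor-1$. Use one layer for each kernel step of Lemma 4, together with the warp that follows it, if there is one. Each warp will have strength $1/2$, so the total strength is $m+1\le\mu$.

For class (a), apply Lemma 4 with any nonlinear $\kappa$. Group consecutive layers greedily into blocks on which $\sum\lambda_k\in[1,2)$. There are more than $(\mu-1)/2$ complete blocks. As $\mu\ge8$, there are at least $2m+2$ of them for some integer $m\ge\max\{1,c\mu\}$.

Assign one warp to each of the first $2m+2$ blocks. The first layer of a block performs the whole preceding run of kernel steps, through an iterate of $\kappa$. Its other layers use the linear kernel. On each block $\prod(1-\lambda_k)\le1/e$, so we can choose $\lambda_k'\in[0,\lambda_k]$ with $\prod(1-\lambda_k')=1/2$. Warping with these strengths in one common direction composes to a warp of strength $1/2$.

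We omit the kernel steps after the last warp, since they do not change $|y_3'(0)|$. Any remaining layers have linear kernels and no warping.

**Signals.** Fix a smooth 1-periodic function $\psi$ with $\psi(0)=0$ and $\psi=1/2$ on $[1/2,3/4]$. Choose $\epsilon\in(0,1/2)$ so small that $\epsilon\|\psi'\|_\infty\le1/2$ and
$$D:=|y_3(\epsilon)-y_3(0)|\ge\tfrac12\epsilon|y_3'(0)|\ge c\,\epsilon\sqrt\mu.$$

Next let $\chi_1,\chi_3,\chi_4$ be disjointly supported translates of a smooth, compactly supported $\chi\ge0$ with $\|\chi\|=1$. By dilating $\chi$, we can make $\|\nabla\chi\|$ and $\|G_1\chi-\chi\|$ as small as we wish.

For a large integer $N$, let $F_\epsilon=\{u:Nu_1\bmod1\in[0,\frac{1+\epsilon}2)\}$. Embed quadruples into signals by
$$\mathcal I_\epsilon y=\chi_1\big(1_{F_\epsilon}y_1+1_{F_\epsilon^c}y_2\big)+\chi_3y_3+\chi_4y_4.$$
For a warp $\zeta$, the signal $\bar\zeta=\mathcal I_\epsilon\zeta$ has unit norm. It depends on neither $\epsilon$ nor $N$, because $\zeta_1=\zeta_2$. We use $\bar\zeta$ as the warping direction. All strengths are at most $1/2$, so (15) gives $\|\nabla z_k\|\le\sqrt3\|\nabla\chi\|$. This is at most $\eta$ for a wide $\chi$.

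Take $x=\mathcal I_0y^0$ and $\tau(u)=(\epsilon N^{-1}\psi(Nu_1),0,\dots,0)$. Then $\|x\|\le7$ and $\|\nabla\tau\|_\infty=\epsilon\|\psi'\|_\infty$. For large $N$ we have $0<\|\tau\|_\infty\le\eta\|\nabla\tau\|_\infty$.

**Passing to the limit.** First consider the simplified network in which each $P_kA_{k-1}$ is replaced by the pointwise isometry $\iota$ that sends a vector to a constant patch on $S$. Inserting $\iota$ changes no inner products. The patch spaces, and hence the feature spaces, are infinite-dimensional, so the program can be run in them.

The increasing map $s\mapsto s-\epsilon\psi(s)$ fixes the integers and sends $(1+\epsilon)/2$ to $1/2$. As $N\to\infty$, we therefore have
$$\|L_\tau x-\mathcal I_\epsilon y^0\|\to0.$$
For each fixed quadruple $y$, periodic averaging gives $\langle\bar\zeta,\mathcal I_\epsilon y\rangle\to\langle\zeta,y\rangle_\epsilon$. By positive homogeneity, kernel steps commute with $\mathcal I_\epsilon$. The same statements hold with $0$ in place of $\epsilon$.

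By induction over the program, the features of $L_\tau x$ and $x$ just before the last pooling differ by
$$Y=\mathcal I_\epsilon y(\epsilon)-\mathcal I_0y(0)+o(1),\qquad\|Y\|\le C.$$
Let $v$ be the unit vector along $y_3(\epsilon)-y_3(0)$. Since $A_n=G_1$ is self-adjoint,
$$\|A_nY\|\ge\langle Y,(G_1\chi_3)v\rangle\ge D-C\|G_1\chi-\chi\|-o(1).$$
This exceeds $D/2$ if we first choose $\chi$ wide enough and then $N$ large enough.

Finally, keep $\chi$ and $N$ fixed, and restore the patches and the inner pooling. Identify patches on $S_k$ with patches on $S$ by rescaling. As $\sigma_0,\dots,\sigma_{n-1}\to0$, continuity of translations in $L^2$ gives $P_kA_{k-1}\to\iota$ strongly. All the operations are nonexpansive, so the outputs on $x$ and $L_\tau x$ converge to those of the simplified network. For sufficiently small positive scales,
$$\|\Psi_n(L_\tau x)-\Psi_n(x)\|\ge D/2\ge c\sqrt\mu\,\|\nabla\tau\|_\infty\|x\|.\qquad∎$$
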